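\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Riid}{R^{\mathrm{iid}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Partial-monitoring games played by a team\\ have infinitely many minimax rates}
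\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite partial-monitoring games in which several learners share a loss,
receive private noisy feedback and cannot communicate.
We attach to the loss matrix a \emph{depth} $n\in\{2,3,\ldots,\infty\}$.
Up to logarithmic factors, the minimax regret of a non-trivial game against an oblivious adversary is
$T^{(n+1)/(2n)}$ if observations are free and $T^{2n/(3n-1)}$ if they must be paid for.
Whenever each learner can estimate the losses, it lies between these two rates.
With paid observations and finite depth, i.i.d.\ outcomes give a third rate,
strictly below the adversarial one.
Every depth occurs already with two learners.
The rates $\sqrt T$ and $T^{2/3}$ of a single learner are the case $n=\infty$.
\end{abstract}

\section{Introduction}

The games of this paper are played between \emph{Nature} and a \emph{Team} of $m$ learners.
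Nature has $M$ actions, called \emph{outcomes}.
Learner $i$ has a finite action set $A_i$.
The elements of $A=A_1\times\cdots\times A_m$ are \emph{joint actions}, and $N=|A|$.
A game $\bG=(\bL,\bH_1,\ldots,\bH_m)$ consists of an $N\times M$ \emph{loss matrix} $\bL=[\ell_{aj}]$
with entries in $[0,1]$, and of one \emph{feedback matrix} per learner.
The rows of $\bH_i$ are indexed by pairs $(b,\sigma)$, where $b\in A_i$ and $\sigma$ belongs to a finite alphabet.
The entry $\bH_i(\sigma\mid b,j)$ is the probability that learner $i$ sees $\sigma$
when it plays $b$ and the outcome is $j$.

Everybody knows $\bG$.
The learners agree on a strategy and receive a common random seed $\omega$, which contains all their randomness.
Nature fixes $J_1,\ldots,J_T$ without seeing $\omega$.
In round $t$ each learner chooses an action as a function of $\omega$ and of its own past feedback.
These choices form a joint action $I_t$, and Team suffers the unobserved loss $\ell_{I_t,J_t}$.
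The feedback symbols of the learners are then drawn independently.
The feedback of a learner does not depend on what the others play, so no communication is possible.

The \emph{regret} of a strategy is
\[
 \EE\Big[\sum_{t=1}^T\ell_{I_t,J_t}-\min_{a\in A}\sum_{t=1}^T\ell_{a,J_t}\Big].
\]
The \emph{minimax regret} $R_T^*(\bG)$ is the infimum over strategies of its supremum over outcome sequences.
If Nature must draw the outcomes i.i.d.\ from a distribution of her choice, we write $\Riid_T(\bG)$.
Clearly $\Riid_T\le R_T^*$.
We want to know how these quantities grow with $T$.

Subtracting a number from a column of $\bL$ does not affect the regret.
Outside of examples we therefore subtract the first row of $\bL$ from every row, so that the entries lie in $[-1,1]$.
For $u\in\R^A$ let $\Delta_a(u)=u_a-\min u$ be the \emph{gap} of $a$, and let $O(u)=\{a:\Delta_a(u)=0\}$.
An \emph{optimal set} is a set $O(\bL p)$, where $p$ is a distribution over outcomes.

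\begin{defn}
An action $b\in A_i$ is \emph{informative} if $\bH_i(\cdot\mid b,j)$ depends on $j$.
The game is
\begin{itemize}\itemsep0pt
\item \emph{trivial} if some joint action belongs to all optimal sets (then the minimax regret is $0$);
\item \emph{noisy} if for all $i$ and $b$ the support of $\bH_i(\cdot\mid b,j)$ does not depend on $j$;
\item \emph{observable} if for every $i$ there is a matrix $\bK_i$ with $\bL=\bK_i\bH_i$.
\end{itemize}
An observable game is \emph{free} if, for all $i$ and $b\in A_i$,
the rows of $\bH_i$ that belong to $b$ already suffice for such a factorization.
It is \emph{costly} if no joint action in an optimal set contains an informative action.
\end{defn}

For $m=1$, free games include prediction with noisy full information,
and costly games include prediction with paid noisy labels.
A small example with $m=2$ is the \emph{agreement game}.
The outcome is a bit, which each learner sees through its own binary symmetric channel.
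Both learners guess the bit.
The loss is $0$ if both are right, $1/2$ if both are wrong, and $1$ if they disagree.

\section{Previous work}

Partial monitoring, with random feedback, goes back to \citet{Rus99}.
The condition $\bL=\bK\bH$ is due to \citet{PS01},
and \citet{CLS06} showed that it gives one learner regret $O(T^{2/3})$.
\citet{ABS11} reduced every game of one learner with two actions, unless its regret is zero or linear,
to a bandit game.
This was a step towards the following classification \citep{BFPRS14,LS19}.

\begin{theorem}
For $m=1$ and deterministic feedback, the minimax regret of a finite game is,
up to logarithmic factors, one of $0$, $\sqrt T$, $T^{2/3}$ and $T$.
\end{theorem}

\citet{Lat22} obtained other exponents by allowing infinitely many outcomes or by changing the notion of regret.
He also showed that for one learner with finitely many actions the exponent is always attained by i.i.d.\ outcomes.

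The regret of teams has been studied mainly in one game, the multi-player bandit,
in which the learners must occupy the best arms without colliding.
For i.i.d.\ losses, \citet{BB20} and \citet{BBS21} obtained regret $\tilde O(\sqrt T)$ without communication.
They partition the parameter space at random, with buffer zones between the cells,
so that learners with slightly different estimates take compatible actions.
Our upper bounds use this idea.
In the adversarial version \citep{BLPS20}, \citet{Gan26} also obtained $\tilde O(\sqrt T)$.
There collisions alter the feedback, so the learners can send messages through the game.

The agreement game is closely related to replicable learning \citep{ILPS22,ABB24}.
For i.i.d.\ outcomes, its rate $T^{3/4}$ is essentially the bound of \citet{ILPS22} for replicable coin testing.
From that work we take random rounding and the interpolation between two distributions in the lower bound.
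That sequential sampling makes agreement cheaper was observed by \citet{HIKLY24}.
Our adversarial lower bound uses multi-scale noise, in the spirit of \citet{DDKP14}.

We know of no classification for teams with a general loss matrix.
Here we give one for all noisy games that are free or costly (Theorem~\ref{thm:main}).
The exponents are
\[
 \alpha_n=\frac{n+1}{2n},\qquad
 \beta_n=\frac{2^n-1}{3\cdot2^{n-1}-2},\qquad
 \gamma_n=\frac{2n}{3n-1},
\]
and their limits for $n=\infty$:
\begin{center}
\begin{tabular}{l|ccccc}
 depth $n$ & $2$ & $3$ & $4$ & $\cdots$ & $\infty$\\ \hline
 free, i.i.d.\ or oblivious ($\alpha_n$) & $3/4$ & $2/3$ & $5/8$ & $\cdots$ & $1/2$\\
 costly, i.i.d.\ ($\beta_n$) & $3/4$ & $7/10$ & $15/22$ & $\cdots$ & $2/3$\\
 costly, oblivious ($\gamma_n$) & $4/5$ & $3/4$ & $8/11$ & $\cdots$ & $2/3$
\end{tabular}
\end{center}

\section{Result}

Throughout, $\lambda=\ln T$, and $T$ is large in terms of $\bG$.
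The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\bG$,
while $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ also hide a factor $\lambda^{O(1)}$.
Distances are measured in the maximum norm and gradients in the $1$-norm.

Call two joint actions \emph{adjacent} if they differ in the action of exactly one learner.
Connected sets and components refer to this graph.
A \emph{walk} is a sequence in which consecutive joint actions are adjacent or equal.

\begin{defn}
The \emph{narrowing game} starts from $O_0=C_0=A$.
In move $s=1,2,\ldots$ Nature names an optimal set $O_s\subseteq O_{s-1}$,
and Team names a component $C_s$ of $O_s$ that is contained in $C_{s-1}$.
Team is stuck if it cannot, that is, if $O_s\cap C_{s-1}=\emptyset$.
The \emph{depth} of $\bG$ is the least $n$ such that Nature can force Team to be stuck by move $n$.
It is $\infty$ if there is no such $n$.
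\end{defn}

The depth is at least $2$ and does not depend on the feedback.
For one learner every set is connected, so the depth is $\infty$.
The agreement game has depth $2$.

Here is a heuristic for $\alpha_n$.
A learner knows the outcome frequencies up to $T^{-1/2}$.
So whenever Team changes components, there is a band of frequencies of that width on which it plays worse joint actions.
If these have gap $r$, and the seed spreads the band over a region of size $r'$,
the cost per round is $T^{-1/2}r/r'$.
Each of Nature's moves after the first forces one change of scale, $1=r_0>r_1>\cdots>r_{n-1}$,
and errors at the last scale cost $r_{n-1}$.
Equating all these costs gives $r_{n-1}=T^{\alpha_n-1}$.

We first check that the hierarchy is infinite.

\begin{proposition}\label{prop:examples}
Every $n\in\{2,3,\ldots,\infty\}$ is the depth of a non-trivial loss matrix with two learners,
and of one in which every learner has two actions.
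\end{proposition}

\begin{proof}
For $n=\infty$, let the first learner guess a bit and let the action of the second be irrelevant.
Let $n$ be finite and $M=n$.
We build a word whose letters are nonempty subsets of $\{1,\ldots,n\}$ or blanks.
If $k=0$ or $|S|=1$, let $W(S,k)$ be the single letter $\{\min S\}$.
Otherwise let $W(S,k)$ be the concatenation of the \emph{blocks} $W(S',k-1)$, $\emptyset\ne S'\subsetneq S$,
separated by letters $S$.
The whole word is the concatenation of the blocks $W(S,n-2)$ for all nonempty $S$, separated by blanks.

Write the word along an induced path of $A$.
For two learners use $(1,1),(2,1),(2,2),(3,2),\ldots$,
and for two-armed learners use the vectors $(1,\ldots,1,0,\ldots,0)$.
A joint action with letter $S$ has loss $(1-\II_{\{j\in S\}}/|S|)/2$ on outcome $j$.
All other joint actions have loss $1$.
The optimal set at $p$ consists of the letters contained in $\arg\max_jp_j$.
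Thus Nature's moves are sets $S_1\supseteq S_2\supseteq\cdots$, and repeating a set does not help her.

Team survives $n-1$ moves by choosing the block $W(S_s,n-1-s)$ of its previous choice.
Conversely, let Nature play $S_s=\{s,\ldots,n\}$.
For $s\le n-1$, Team's reply lies in a single block $W(S',n-1-s)$ of its previous choice
(of the whole word, if $s=1$).
If $S'\ne S_s$, then $S'$ misses some $j\in S_s$, and Nature wins by naming $\{j\}$ next.
Otherwise Team ends up with $W(\{n-1,n\},0)$, which is the letter $\{n-1\}$, and is stuck in move $n$.
\end{proof}

For the lower bounds we need that the seed essentially determines the component in which Team plays.
The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:agree}
Let $\bG$ be noisy and let the outcomes be independent, with arbitrary distributions.
Fix a strategy, a seed and a round $t$.
If $C$ is a component of a set $O\subseteq A$ and $f=\PP[I_t\in C]$, then $f(1-f)\lesssim\PP[I_t\notin O]$.
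\end{lemma}

\begin{proposition}\label{prop:lower}
Let $\bG$ be a non-trivial noisy game of depth $n$.
Then (a) $\Riid_T=\tilde\Omega(T^{\alpha_n})$.
If $\bG$ is costly, then (b) $\Riid_T=\tilde\Omega(T^{\beta_n})$ and (c) $R_T^*=\tilde\Omega(T^{\gamma_n})$.
\end{proposition}

\begin{proof}
Fix a strategy and let $\eta T$ be its worst-case regret against the kind of Nature in question.
If the outcomes are independent, with distributions $p_k$ that have a common optimal joint action, then
\begin{equation}\label{eq:gaps}
 \sum_{k=1}^T\EE\,\Delta_{I_k}(\bL p_k)\le\eta T.
\end{equation}
Call a round informative if some learner plays an informative action, and let $V$ be the number of such rounds.
In a costly game the gap in these rounds is bounded away from zero, by compactness.
There \eqref{eq:gaps} gives $\EE V\lesssim\eta T$.

Let first $n=\infty$.
The concave piecewise linear function $p\mapsto\min\bL p$ is not linear, because $\bG$ is non-trivial.
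At a kink we find distributions $p_\pm=p\pm\eps v$ with
$\Delta_a(\bL p_+)+\Delta_a(\bL p_-)\gtrsim\eps$ for all $a$ and all small $\eps$.
Since $\bG$ is noisy, the relative entropy between the two laws of the whole history is $O(\eps^2\EE V)$.
By Pinsker's inequality, either $\eps^2\EE V\gtrsim1$ or $\eta\gtrsim\eps$.
Taking for $\eps$ a small multiple of $T^{-1/2}$ gives (a), and $\eps=T^{-1/3}$ gives (b) and (c).

Now let $n$ be finite and let $\eps T$ be the claimed power of $T$.
In the three cases define $1=r_0\ge r_1\ge\cdots\ge r_{n-1}$ by
\begin{equation}\label{eq:scales}
 \text{(a)}\ \ r_s=T^{-s/(2n)},\qquad
 \text{(b)}\ \ r_s=\frac{\sqrt{r_{s-1}}}{\eps\sqrt T},\qquad
 \text{(c)}\ \ r_s=T^{-s/(3n-1)}.
\end{equation}
In each case $r_{n-1}=\eps$; in (b) this follows from $r_s=(\eps\sqrt T)^{-2+2^{1-s}}$.
We assume $\eta\le\eps/\lambda^4$ and show that Team survives $n$ moves of the narrowing game,
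which is a contradiction.

\emph{The outcomes.}
In case (c), let $\xi_{l,D}$, for $l\le n$ and dyadic intervals $D\subseteq\{1,\ldots,T\}$,
be i.i.d.\ with a fixed smooth density supported in $[-1,1]$.
In cases (a) and (b) let $\xi=0$.
Put $\zeta_{l,k}=\lambda^{-1}\sum_{D\ni k}\xi_{l,D}$, so that $|\zeta_{l,k}|\lesssim1$.
For every optimal set $O$ fix a distribution $p_O$ with $O(\bL p_O)=O$.
Given $\xi$ and a chain $c=(O_1\supseteq\cdots\supseteq O_s)$ of optimal sets, $s\le n$,
draw the outcomes independently, with the law of $J_k$ proportional to
\[
 \sum_{l=1}^s r_{l-1}\exp(\zeta_{l,k})\,p_{O_l}.
\]
Let $t$ be a uniformly random round, let $\cG=(\omega,\xi,t)$, and let $\PP_c$ be the resulting measure.
The joint actions in $O_s$ are optimal for all $p_{O_l}$, so gaps are linear on these mixtures.
Hence \eqref{eq:gaps} gives
\begin{equation}\label{eq:bad}
 \PP_c[I_t\notin O_s]\lesssim\eta/r_{s-1}=o(1).
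\end{equation}

\emph{Team's replies.}
Let $C(c)$ be the component of $O_s$ that is most likely to contain $I_t$ under $\PP_c[\,\cdot\mid\cG]$,
with ties broken in a fixed order.
It is a function of $\cG$ that does not depend on $\xi_{l,\cdot}$ for $l>s$.
Every other component has conditional probability at most $1/2$.
So Lemma~\ref{lem:agree} and \eqref{eq:bad} show that $\PP_c[I_t\in C(c)]=1-o(1)$.
We claim that for $1\le s<n$ and every extension $c'=(c,O_{s+1})$,
\begin{equation}\label{eq:claim}
 \PP_{c'}[I_t\in C(c)]=1-o(1).
\end{equation}
Then $C(c')$ meets $C(c)$, and so is contained in it, with probability $1-o(1)$.
There are $O(1)$ chains, so for some value of $\cG$ all these inclusions hold.
For this value, $c\mapsto C(c)$ is a strategy that survives $n$ moves.

\emph{Proof of \eqref{eq:claim}.}
Obtain $\PP_z$ from $\PP_{c'}$ by replacing the last coefficient $r_s$ with $e^z$, where $-2\lambda\le z\le\ln r_s$.
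At the left end, $\PP_z$ is within $O(1/T)$ of $\PP_c$ in total variation, and at the right end it is $\PP_{c'}$.
Let $\cE=\{I_t\in C(c)\}$ and $F(z)=\PP_z[\cE]$.
It suffices to show that $\int|F'|=o(1)$.

The bound \eqref{eq:bad} also holds for $\PP_z$.
Thus $f=\PP_z[\cE\mid\cG]$ satisfies $\EE f(1-f)\lesssim\eta/r_{s-1}$.
Let $Y_k$ be the derivative in $z$ of the log-probability of the feedback of round $k$, given $\cG$ and the past.
The $Y_k$ are martingale differences and vanish in uninformative rounds.
Since $\bG$ is noisy, $|Y_k|\lesssim e^z$.
We have
\[
 F'(z)=\EE\Big[\II_\cE\sum_kY_k\Big]=\EE\Big[(\II_\cE-f)\sum_kY_k\Big].
\]
In case (b), the Cauchy--Schwarz inequality gives $|F'|\lesssim e^z\sqrt{\eta/r_{s-1}}\sqrt{\eta T}$.
Hence $\int|F'|\lesssim\eta/\eps=o(1)$.

Put $B=T$ in case (a) and $B=\lceil\lambda^4\eps T\rceil$ in case (c).
Let $\tau$ be the $B$th informative round, or $T$ if there is none.
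We split the sum at $\tau$.
By Azuma's inequality, given $\cG$, we have $|\sum_{k\le\tau}Y_k|\lesssim e^z\lambda\sqrt B$
except with probability $T^{-3}$.
Since $\EE|\II_\cE-f|=2\EE f(1-f)$,
\begin{equation}\label{eq:early}
 \Big|\EE\Big[\II_\cE\sum_{k\le\tau}Y_k\Big]\Big|\lesssim e^z\big(\lambda\sqrt B\,\eta/r_{s-1}+T^{-2}\big).
\end{equation}
In both cases $\sqrt B\,r_s/r_{s-1}\lesssim\lambda^2/\eps$.
So the integral of \eqref{eq:early} is $O(\lambda^3\eta/\eps+T^{-2})=o(1)$.
This settles (a), where $\tau=T$.

In case (c), fix $h<T$ and partition $\{h+1,\ldots,T\}$ into $O(\lambda)$ dyadic intervals $D$.
Adding $\lambda x$ to each of the corresponding $\xi_{s+1,D}$ has the same effect as adding $x$ to $z$ in the rounds after $h$.
Therefore
\[
 \EE\Big[\II_{\cE\cap\{\tau=h\}}\sum_{k>h}Y_k\Bigm|\cG\Big]
 =\lambda\sum_D\frac{\partial}{\partial\xi_{s+1,D}}\PP_z[\cE,\tau=h\mid\cG].
\]
The probability on the right is at most $\PP_z[\tau=h\mid\cG]$, which does not depend on $\xi_{s+1,D}$.
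Integrating by parts against the density of $\xi_{s+1,D}$,
we see that each derivative has expectation $O(\PP_z[\tau=h])$.
Summing over $h$ and using Markov's inequality,
\[
 \Big|\EE\Big[\II_\cE\sum_{k>\tau}Y_k\Big]\Big|\lesssim\lambda^2\,\PP_z[V\ge B]\lesssim\lambda^{-2}.
\]
The range of $z$ has length at most $2\lambda$, so this also integrates to $o(1)$.
\end{proof}

We turn to the upper bounds.
Let $\cK=\{\bL p:p\in[0,\infty)^M\}$.
From now on we also count $A=O(0)$ as an optimal set.
Naming it is a wasted move, so the depth does not change.
If $u,v\in\cK$ and $O(u)\cap O(v)\ne\emptyset$, then this intersection is the optimal set $O(u+v)$.
Hence every nonempty $S\subseteq A$ has a smallest optimal superset, which we denote by $\cl S$.

\begin{lemma}\label{lem:closure}
For $u\in\cK$ and nonempty $S\subseteq A$ we have $\max_{a\in\cl S}\Delta_a(u)\lesssim\max_{a\in S}\Delta_a(u)$.
\end{lemma}

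Against an oblivious Nature it is not enough to play joint actions whose cumulative loss is nearly minimal.
Nature could move the cumulative losses around a loop and profit on every turn.
We therefore make the law of the joint action the gradient of a potential.
The next definition describes how learners who know the cumulative losses only up to $\delta$ can sample from such a law.
We write $\be_a$ and $\be_j$ for unit vectors.

\begin{defn}
A \emph{schedule} is a walk $a_1,\ldots,a_W$ together with smooth functions
$\mu_1,\ldots,\mu_W:\R^A\to\R$ that sum to $1$.
Put $F_k=\mu_1+\cdots+\mu_k$.
The schedule \emph{realizes} $\Phi$ if $\nabla\Phi=\sum_k\mu_k\be_{a_k}$.
Given $\delta>0$, it is \emph{regular} at $u$ if
\[
 \delta\,\|\nabla F_k(u)\|\le\min\{\mu_k(u),\mu_{k+1}(u)\}\qquad(1\le k<W).
\]
In particular $\mu(u)$ is then a probability vector.
\end{defn}

The following lemma is the heart of the upper bound.

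\begin{lemma}\label{lem:potential}
Let $\bG$ have depth $n$, let $\sqrt T\le\delta\le T$, and let $\cD=\{u\in\cK:\|u\|\le2T\}$.
There are a smooth function $\Phi$ and a schedule of length $O(1)$ that realizes $\Phi$
and is regular at every point of $\cD$, such that
\[
 |\Phi(u)-\min u|\le\lambda^{6N+4}\,\delta^{1-1/n}\,T^{1/n}\qquad(u\in\cD).
\]
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $\bG$ be an observable game of depth $n$.
Then $R_T^*=\tilde O(T^{\gamma_n})$.
If $\bG$ is free, then $R_T^*=\tilde O(T^{\alpha_n})$.
\end{proposition}

\begin{proof}
\emph{Estimates with a common law.}
In a free game put $\nu=1$.
Whatever it plays, a learner obtains from its feedback a vector $g\in\R^A$ with mean $\bL\be_{J_t}$
and $\|g\|\le G$, where $G=O(1)$.
In a general observable game put $\nu=T^{\gamma_n-1}$.
The seed marks each round independently with probability $\nu$.
In a marked round every learner plays a uniformly random action,
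and obtains such a vector $g$ as $|A_i|$ times the appropriate column of $\bK_i$.

Given $g$, learner $i$ draws a joint action $a$ and a sign $\pm$ with probability $(1\pm g_a/G)/(2N)$.
It sets $\hat g_t^i=\pm(NG/\nu)\,\Pi\be_a$, where $\Pi$ is the orthogonal projection onto $\im\bL$.
In rounds without a vector $g$ it sets $\hat g_t^i=0$.
These probabilities are affine in $g$.
So, given the past, $\hat g_t^i$ has mean $\bL\be_{J_t}$ and a law that depends only on $J_t$.
Let $\delta=\lambda\sqrt{T/\nu}$, let $K$ be a large constant, and put
\[
 u_t^i=K\delta\,\bL\bone+\sum_{s<t}\hat g_s^i .
\]
The law of $u_t^i$ does not depend on $i$.
By Bernstein's inequality, with probability at least $1-T^{-2}$ all $u_t^i$ are within $\delta/8$ of their means.
Call this the good event.
On it all $u_t^i$ lie in $\cD$, because $\bL\bone$ is in the relative interior of $\cK$ and $\delta=o(T)$.

\emph{The strategy.}
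Take the schedule of Lemma~\ref{lem:potential}.
In each round the seed provides a fresh uniform variable $U_t\in[0,1]$.
Learner $i$ computes $k_i=\min\{k:F_k(u_t^i)\ge U_t\}$.
Unless the round is marked, it plays its coordinate of $a_{k_i}$.
The marked rounds cost $O(\nu T)$ in expectation, and a free game has none.
We now bound the loss of the joint actions prescribed by the $k_i$.

Let $u,v\in\cD$ and $\|u-v\|\le\delta/4$.
Regularity gives $\delta\|\nabla\mu_{k+1}\|\le2\mu_{k+1}$,
so $\mu_{k+1}\le e^{1/2}\mu_{k+1}(v)$ on the segment from $v$ to $u$.
Using regularity again, $F_k(u)\le F_k(v)+\mu_{k+1}(v)=F_{k+1}(v)$.
Hence on the good event all $k_i$ lie in some pair $\{k,k+1\}$.
Let $i(k)$ be the learner whose action changes between $a_k$ and $a_{k+1}$ (any learner if they are equal).
This learner alone decides which of the two is played.
So on the good event the loss in round $t$ equals
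\[
 \ell_{a_1,J_t}+\sum_{k<W}\II_{\{U_t>F_k(u_t^{i(k)})\}}\,(\ell_{a_{k+1},J_t}-\ell_{a_k,J_t}).
\]
Each term involves only one learner.
Its expectation is therefore unchanged if we replace $u_t^{i(k)}$ by $u_t^1$.
Thus, up to $O(T^{-2})$, the expected loss in round $t$ is
\[
 \EE\langle q(u_t^1),\bL\be_{J_t}\rangle=\EE\langle q(u_t^1),\hat g_t^1\rangle,
 \quad\text{where}\quad
 q(u)=\be_{a_1}+\sum_{k<W}\PP[U_t>F_k(u)]\,(\be_{a_{k+1}}-\be_{a_k}).
\]
The function $q$ is bounded and equals $\nabla\Phi$ on $\cD$.
There the second derivatives of $\Phi$ are $O(1/\delta)$, by regularity.
On the good event, Taylor's formula and Lemma~\ref{lem:potential} give
\begin{align*}
 \sum_{t}\langle q(u_t^1),\hat g_t^1\rangle
 &\le\Phi(u_{T+1}^1)-\Phi(u_1^1)+O(1/\delta)\sum_t\|\hat g_t^1\|^2\\
 &\le\min_a\sum_t\ell_{a,J_t}+\tilde O(\delta^{1-1/n}T^{1/n})+O(1/\delta)\sum_t\|\hat g_t^1\|^2 .
\end{align*}
The last sum has expectation $O(T/\nu)=O(\delta^2)$, and the bad event contributes $O(1)$.
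Finally, $\delta^{1-1/n}T^{1/n}$ is $\tilde O(T^{\alpha_n})$ for $\nu=1$,
and $\tilde O(T^{\gamma_n})$ for $\nu=T^{\gamma_n-1}$.
\end{proof}

When the outcomes are i.i.d., a learner can first find out that a decision is close and only then pay for a precise estimate.
The multi-scale noise in Proposition~\ref{prop:lower}(c) was there to prevent this.

\begin{proposition}\label{prop:iid}
If $\bG$ is an observable game of depth $n$, then $\Riid_T=\tilde O(T^{\beta_n})$.
\end{proposition}

\begin{proof}
For $n=\infty$ use Proposition~\ref{prop:upper}.
Let $n$ be finite, let $p$ be the outcome distribution, and put $u=\bL p$.
The regret is at most $\sum_t\EE\Delta_{I_t}(u)+O(\sqrt T)$.
Take $\eps=T^{\beta_n-1}$ and the scales \eqref{eq:scales}(b), rounded down to powers of $2$.
Put $\delta_s=1/(r_s\eps T)$.
Then $\delta_1\le\cdots\le\delta_{n-1}$ and $r_{s-1}\delta_s/r_s\asymp\eps$.

\emph{Cubes and walks.}
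For $s=1,\ldots,n-1$ tile $\R^A$ by cubes of side $r_s$.
The grids are nested, and all are shifted by one vector, uniform in $[0,1]^A$ and taken from the seed.
Let $d_s(v)$ be the distance of $v$ from the boundary of its cube of level $s$.
Then $\PP[d_s(u)\le x]\lesssim x/r_s$.

Fix a strategy of Team that survives $n-1$ moves.
The whole space, at level $0$, is labelled $(A,A)$.
If the parent of a cube of level $s$ is labelled $(O,C)$,
let $S$ consist of those $a\in O$ whose gap at the centre of the cube is at most $r_s$.
Label the cube with $\cl S$ (with $O$, if $S$ is empty) and with Team's reply to this move.
For the cubes containing $u$, induction gives $O(u)\subseteq S$.
By Lemma~\ref{lem:closure}, all joint actions in the label of such a cube have gap $O(r_s)$ at $u$.

Choose a representative in the component of every label.
Join the representative of each parent to that of each child by a walk of exactly $N$ steps inside the parent's component.
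The cubes containing a point $v$ thus determine a walk $a_0(v),\ldots,a_W(v)$, where $W=(n-1)N$.
With $s(k)=\lceil k/N\rceil$, define
\[
 h(v)=\max\big(\{0\}\cup\{1\le k\le W:d_{s(k)}(v)\ge k\delta_{s(k)}\}\big),\qquad
 \pi(v)=\min_s\max\{\delta_s,d_s(v)\}.
\]

\emph{The strategy.}
Each learner plays uniformly random actions and keeps the running mean $v$ of its unbiased estimates $g$ of $u$.
It stops after the first round $t$ with $\lambda/\sqrt t\le\pi(v)/(10W)$.
From then on it plays its coordinate of $a_{h(v)}(v)$.
By Hoeffding's inequality we may assume, at a cost of $O(1)$, that all running means are within $\lambda/\sqrt t$ of $u$.
Since $\pi$ is $1$-Lipschitz, all learners stop within $O(\lambda^2/\pi(u)^2)$ rounds.
This costs $\tilde O(\eps T)$, because
\[
 \EE\,\pi(u)^{-2}\le\sum_s\EE\max\{\delta_s,d_s(u)\}^{-2}\lesssim\sum_s\frac1{r_s\delta_s}\lesssim\eps T .
\]

Any two final estimates $v,v'$ satisfy $\|v-u\|\le\pi(u)/(9W)$ and $\|v-v'\|\le\pi(v)/(4W)$.
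Suppose $k=h(v)\ge1$ and let $s=s(k)$.
Then $\pi(v)\le d_s(v)$, so $v'$ lies in the same cube of level $s$ and $d_s(v')\ge(k-1)\delta_s$.
Hence $h(v')\ge k-1$, and the two walks agree up to step $k$.
Applying this to the learner with the largest $h(v)$, we see that all learners are at two consecutive steps of one walk.
So the joint action is $a_{h(v)}(v)$ for the estimate $v$ of one of them.

If $d_s(u)\ge2W\delta_s$, then every final $v$ lies in the same cube of level $s$ as $u$ and has $h(v)\ge sN$.
The joint action then belongs to the component of that cube and has gap $O(r_s)$.
Considering the smallest $s$ for which this condition fails, we bound the expected gap by a constant times
\[
 r_{n-1}+\sum_sr_{s-1}\,\PP[d_s(u)<2W\delta_s]\lesssim\eps. \qedhere
\]
\end{proof}

The classification follows by putting the four propositions together.

\begin{theorem}\label{thm:main}
Let $\bG$ be a non-trivial, noisy and observable game of depth $n$.
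Up to factors $(\ln T)^{O(1)}$,
\[
 T^{\alpha_n}\le\Riid_T(\bG)\le T^{\beta_n}
 \qquad\text{and}\qquad
 T^{\alpha_n}\le R_T^*(\bG)\le T^{\gamma_n}.
\]
If $\bG$ is free, then both regrets are $\tilde\Theta(T^{\alpha_n})$.
If $\bG$ is costly, then $\Riid_T(\bG)=\tilde\Theta(T^{\beta_n})$ and $R_T^*(\bG)=\tilde\Theta(T^{\gamma_n})$.
For every $n\in\{2,3,\ldots,\infty\}$ both cases occur with two learners,
and the free case also occurs with two actions per learner.
\end{theorem}

\begin{proof}
The bounds are Propositions~\ref{prop:lower}, \ref{prop:upper} and~\ref{prop:iid}.
For the last sentence take a loss matrix from Proposition~\ref{prop:examples}.
To get a free game, let every action show the outcome with probability $1/2$ and a uniformly random outcome otherwise.
To get a costly game, make the old actions uninformative and give each learner one new action with this feedback.
Joint actions that contain a new action get loss $1$.
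This changes neither the optimal sets nor their components.
\end{proof}

Since $\beta_n<\gamma_n$ for finite $n$, a finite game with two learners can be polynomially harder
against an oblivious adversary than against any i.i.d.\ one.
This does not happen with one learner.

\begin{remark}
The depth is often easy to find.
Suppose that the learners must occupy distinct arms with common losses, and that a collision is never optimal.
Inside an optimal set, Team can reach every optimal set of arms by moving one learner at a time to a free arm of equal mean.
So every component meets every smaller optimal set, and $n=\infty$.

If the rows of $\bL$ are distinct, then $n\in\{2,\infty\}$.
Indeed, every optimal set then contains an optimal singleton.
If the optimal singletons inside each optimal set lie in one component, Team always names that component.
Otherwise Nature wins in two moves.
The depths in between thus come from different ways of dividing the same task among the learners.
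\end{remark}

\begin{remark}
For observable games that are neither free nor costly, which is typical of bandit feedback,
Theorem~\ref{thm:main} confines the exponent to an interval but does not determine it.
Both ends of the interval are attained, so a finer answer must depend on more than the depth.
The theorem does not cover games in which some learner cannot estimate all losses,
or in which the learners can signal through their actions.
We have not optimized the powers of $\ln T$, which in the upper bounds depend on the game.
\end{remark}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Given the outcomes, draw in advance an independent feedback symbol for every learner, action and round.
Let $X^i$ be the table of symbols of learner $i$.
The action of learner $i$ is a function of $X^i$.
The parts of $X=(X^1,\ldots,X^m)$ that belong to different rounds are independent.
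Since $\bG$ is noisy, each part takes values in a fixed finite product set
and gives every point probability at least some $c>0$ that depends only on $\bG$.

For a function $\varphi$ of $X$ and a set $S$ of learners, put $V_S=\EE\Var(\varphi\mid X^i,\,i\notin S)$.
We claim that for $i\notin S$,
\begin{equation}\label{eq:twoblock}
 c\,V_{S\cup\{i\}}\le V_S+V_{\{i\}}.
\end{equation}
Condition on the tables outside $S\cup\{i\}$.
Then $(X^S,X^i)$ is a sequence of independent pairs.
The law of each pair dominates $c$ times the product of its marginals, so its maximal correlation is at most $1-c$.
The maximal correlation of a sequence of independent pairs is the largest of their maximal correlations \citep{Wit75}.
Let $P$ and $Q$ be the conditional expectations given $X^S$ and $X^i$.
On functions of mean zero they are orthogonal projections with $\|PQ\|\le1-c$,
so $\|P\varphi\|_2^2+\|Q\varphi\|_2^2\le(2-c)\|\varphi\|_2^2$.
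Subtracting this from $2\|\varphi\|_2^2$ and averaging gives \eqref{eq:twoblock}.
By induction, $\Var\varphi\lesssim\sum_iV_{\{i\}}$.

Now take $\varphi=\II_{\{I_t\in C\}}$.
Resample $X^i$ given the other tables, and let $I_t'$ be the new joint action.
It has the same law as $I_t$, and it is adjacent or equal to $I_t$.
Since $C$ is a component of $O$, we get $V_{\{i\}}=\PP[I_t\in C,\,I_t'\notin C]\le\PP[I_t'\notin O]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
By the theorem of \citet{Hof52}, the distance of a point from the solution set of a feasible finite system of linear inequalities
is at most a constant, depending on the system, times the largest violation.
Apply this to the system $v\in\cK$, $v_a\le v_b$ ($a\in S$, $b\in A$), which is solved by $0$.
We get $v\in\cK$ with $S\subseteq O(v)$ and $\|u-v\|\lesssim\max_{a\in S}\Delta_a(u)$.
Every $a\in\cl S$ belongs to $O(v)$, so $\Delta_a(u)\le2\|u-v\|$.
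\end{proof}

The schedule of Lemma~\ref{lem:potential} is assembled with the following rule.
Supports are understood to be closed.

\begin{lemma}\label{lem:glue}
Let $C\subseteq A$ be connected.
Let $O(1)$ functions $\Phi_S$ (possibly none) be realized by schedules of length $O(1)$ with walks in $C$.
Suppose that
\[
 \nabla\Phi=\sum_S\phi_S\nabla\Phi_S+\sum_{b\in C}\psi_b\,\be_b,
\]
where the functions $\phi_S$ and $\psi_b$ are smooth and sum to $1$.
Then $\Phi$ is realized by a schedule of length $O(1)$ with a walk in $C$.
For a suitable $K=O(1)$, this schedule is regular at every $u$ at which
\begin{itemize}\itemsep0pt
\item all $\phi_S(u)\ge0$, and the schedule of $\Phi_S$ is regular whenever $u$ is in the support of $\phi_S$;
\item all $\|\nabla\phi_S(u)\|$ and $\|\nabla\psi_b(u)\|$ are at most $\min_{b\in C}\psi_b(u)/(K\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Concatenate the given walks and connecting walks in $C$, so that every $b\in C$ is visited.
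Let $W$ be the total length.
Multiply the masses $\mu^S_k$ of the $S$th schedule by $\phi_S$.
In addition, divide $\psi_b$ equally among all visits to $b$.
Every step thus receives an extra mass of at least $\min_b\psi_b/W$.

Each new partial sum $F_k$ is a combination of the $\phi_S$ and $\psi_b$ with constant coefficients in $[0,1]$,
plus one term $\phi_SF^S_{k'}$ if steps $k$ and $k+1$ both come from the $S$th walk.
In $\delta\nabla F_k$, the part $\delta\phi_S\nabla F^S_{k'}$ has norm at most $\phi_S\min\{\mu^S_{k'},\mu^S_{k'+1}\}$.
The rest has norm $O(\min_b\psi_b/K)$, which is covered by the extra mass if $K$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We construct a potential for every node of a tree of positions of the narrowing game, starting from the leaves.
Put
\[
 \theta=\max\{(T/\delta)^{1/n},\lambda^{3N+2}\},\qquad E_s=\lambda^{3(N-s)+2}\,\delta\theta\quad(0\le s\le N).
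\]
Then $E_0$ is at most the claimed bound, and $E_0\le\delta\theta^2$.

\emph{The tree.}
Fix a strategy of Team that survives $n-1$ moves ($N+1$ moves if $n=\infty$).
The root is $(A,A)$, at level $0$.
A node $(O,C)$ is a leaf if its level is $n-2$, or if $C$ is also the component of its parent.
Any other node has one child $(\cl S,C_S)$ for every nonempty $S\subseteq C$,
where $C_S$ is Team's reply to the move $\cl S\subseteq O$.
Components shrink strictly until a leaf is reached, so all levels are at most $N$.
At every node Team can survive one more move.

\emph{The weights.}
Consider an inner node $(O,C)$ at level $s$.
Put $E=E_{s+1}$, $\rho=\lambda^2E$ and
\[
 r(u)=\Big(\rho^2+\theta^{-2}\sum_{b,c\in C}(u_b-u_c)^2\Big)^{1/2}.
\]
Let $Z$ have a fixed smooth density supported in $[-1,1]^C$.
For $v\in\R^C$, let $\chi_S(v)$ be the probability that $S$ is the set of coordinates of $v+Z$
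that are within $3$ of the smallest one.
The $\chi_S$ are smooth, sum to $1$, have bounded first and second derivatives,
and do not change when a constant is added to all coordinates.
They are locally independent of $v_b$ if $v_b>\min v+5$.
On the support of $\chi_S$, the set $S$ contains all minimizers of $v$, and $v_b\le\min v+5$ for all $b\in S$.
Define $w_S(u)=\chi_S(u|_C/r(u))$.

The root is \emph{active} at every $u\in\cD$.
The child belonging to $S$ is active at $u$ if its parent is active at $u$ and $u$ is in the support of $w_S$.
For a node $(O,C)$ write $D=\max_{b\in C}\Delta_b(u)$.
We need two facts.

(i) \emph{If a node is active at $u$, its component meets $O(u)$.}
This is clear for the root.
If it holds for the parent, then $S$ meets $O(u)$.
So $O(u)\cap\cl S$ is a legal next move, and $C_S$ meets it because Team survives.

(ii) \emph{If a leaf is active at $u$, then $D\lesssim\delta\theta^2$.}
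By (i), at an active inner node $r\asymp\rho+D/\theta$.
For an active child, the gaps in $S$ are at most $5r$.
By Lemma~\ref{lem:closure}, the value of $D$ at the child is $O(\rho+D/\theta)$.
If the child has the same component as its parent, this forces $D\lesssim\rho\le\delta\theta^2$.
At level $n-2$, iteration gives $D\lesssim\delta\theta^2+T/\theta^{n-2}\le2\delta\theta^2$.

We now construct, for every node at level $s$, a function $\Phi$ and a schedule in its component that realizes $\Phi$.
Wherever the node is active, the schedule will be regular and $|\Phi(u)-\min u|\le E_s$.
At the root this is the lemma.

\emph{Leaves.}
Let $\kappa=\lambda/\theta$ and
\[
 \Phi(u)=-(1-\kappa|C|)\,\delta\theta\,\ln\sum_{b\in C}e^{-u_b/(\delta\theta)}+\kappa\sum_{b\in C}u_b .
\]
By (i) and (ii), $|\Phi-\min u|\lesssim\delta\theta+\kappa D\lesssim\lambda\delta\theta$, which is below $E_s$.
The functions $\psi_b=\partial_b\Phi$ satisfy $\psi_b\ge\lambda/\theta$ and $\delta\|\nabla\psi_b\|\lesssim1/\theta$.
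So Lemma~\ref{lem:glue} applies.

\emph{Inner nodes.}
Let $\Phi_S$ be the potentials of the children and let $\Psi=\sum_Sw_S\Phi_S$.
Then
\[
 \nabla\Psi=\sum_Sw_S\nabla\Phi_S+y,\qquad y=\sum_S\Phi_S\nabla w_S .
\]
The vector $y$ is supported on $C$ and its coordinates sum to zero.
Its negative coordinates cannot be played, so we cover them with a barrier.
Define
\[
 \Phi(u)=\Psi(u)+B\big(u|_C-\Psi(u)\bone\big),\qquad
 B(x)=\lambda E\sum_{b\in C}\ln\Big(x_b+\rho+\theta^{-1}\sum_{c\in C}x_c\Big),
\]
where $\ln$ is extended smoothly from $[1,\infty)$ to $\R$.
Write $B_b$ for the partial derivatives of $B$ at $u|_C-\Psi(u)\bone$, and let $\Sigma=\sum_bB_b$.
Then $\nabla\Phi$ has the form required in Lemma~\ref{lem:glue}, with
\[
 \phi_S=(1-\Sigma)\,w_S,\qquad\psi_b=B_b+(1-\Sigma)\,y_b .
\]

Let the node be active at $u$, and abbreviate $\Delta_b=\Delta_b(u)$.
For $b\in C$ we have $\Delta_b+r\lesssim\theta r$.
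The first derivatives of $r$ are $O(1/\theta)$, and its second derivatives are $O(1/(\theta^2r))$.
To differentiate $w_S$ at $u$, subtract the constant $\min u$ from all coordinates.
The only arguments of $\chi_S$ that matter then lie in $[0,5]$.
The chain rule gives
\[
 |\partial_bw_S|\lesssim\frac{\II_{\{\Delta_b\le5r\}}}r+\frac1{\theta r}\lesssim\frac1{\Delta_b+r},
 \qquad|\partial_b\partial_cw_S|\lesssim\frac1{r^2}.
\]
Only active children contribute to $\Psi$ and to its derivatives at $u$.
For them $|\Phi_S-\min u|\le E$, and $\nabla\Phi_S$ is a probability vector.
Since the derivatives of $\sum_Sw_S$ vanish, we obtain
\[
 |\Psi-\min u|\le E,\qquad|y_b|\lesssim\frac E{\Delta_b+r},\qquad
 \|\nabla y_b\|\lesssim\frac1r+\frac E{r^2}\lesssim\frac1r .
\]
In particular $\|\nabla\Psi\|\lesssim1$.
Because $\rho=\lambda^2E$, the argument of the $b$th logarithm is of order $\Delta_b+r$.
Therefore
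\[
 |B|\lesssim\lambda^2E,\qquad B_b\asymp\frac{\lambda E}{\Delta_b+r},\qquad
 \Sigma\lesssim\frac1\lambda,\qquad\|\nabla B_b\|\lesssim\frac{\lambda E}{r^2}\le\frac1r .
\]
The first of these bounds gives $|\Phi-\min u|\le\lambda^3E=E_s$.
The others show that $\phi_S\ge0$, that all $\|\nabla\phi_S\|$ and $\|\nabla\psi_b\|$ are $O(1/r)$, and that
\[
 \psi_b\gtrsim\frac{\lambda E}{\Delta_b+r}\gtrsim\frac{\lambda E}{\theta r}\ge\frac{\lambda\delta}r .
\]
For large $T$ the conditions of Lemma~\ref{lem:glue} are met, so the schedule is regular at $u$.
\end{proof}

\end{document}
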